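# Paying for Energy Information: Distributed Competitive Routing in Fixed-power Ad-hoc Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Competitive algorithms for energy-constrained routing rely on the residual energy of distant nodes, but reporting this information drains the same batteries that carry the data. We determine, up to polylogarithmic factors, how large the batteries must be for a polylogarithmic competitive ratio when every control packet is paid for. The network has $n$ nodes, an arbitrary known static topology with bidirectional links, a fixed transmit power at each node, and free reception. Unit-length messages arrive one at a time for $K$ known destinations. If every battery can pay for a sufficiently large constant times $(K+\log n)\log^5 n$ transmissions, a distributed algorithm delivers, with high probability, an $\Omega(1/\log^4 n)$ fraction of the off-line optimum. Conversely, with batteries of $B\le K\le n/4$ transmissions, every distributed algorithm has competitive ratio $\Omega(\sqrt{K/B})$ on some network. Thus polylogarithmic batteries suffice for data gathering, while all-pairs traffic needs nearly linear ones. We also prove a lifetime guarantee, for batteries that differ by at most a polynomial factor, against an optimum with smaller batteries. The capacity guarantee extends to link-dependent energies when packets are acknowledged.

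## I. INTRODUCTION

Kar, Kodialam, Lakshman and Tassiulas [1] gave an on-line algorithm, CMAX, that carries within a logarithmic factor of the most traffic that a battery-powered network can carry. It gives each node a price that is exponential in its energy utilization, and it accepts a message if the cheapest path is cheap enough. The guarantee assumes that the source knows all current prices at no cost. For large networks they proposed a distributed variant, D-CMAX, in which nodes spend energy to broadcast their state locally. Their simulations show that capacity suffers both when nodes report too little and when they report too much, and they give no bound for this variant.

This raises the question of whether any algorithm stays competitive once it has to pay for its information. The two obvious approaches fail for small batteries. Flooding every doubling of a price costs up to $\Theta(n\log n)$ transmissions per node. Distance-vector routing with rounded distances compounds its rounding error at each hop. On routes of $n$ hops it needs relative precision about $1/n$, and the bound on the number of updates is again linear in $n$.

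We show that for fixed-power networks with bidirectional links and a known static topology, the answer depends on the number of destinations $K$ and only polylogarithmically on the network size. Let $B$ be the number of transmissions that the weakest battery can pay for.

- If $B$ is at least a large constant times $(K+\log n)\log^5 n$, our algorithm H-CMAX is $O(\log^4 n)$-competitive for capacity (Theorem 1). It pays for all its control traffic, and the off-line optimum pays for none. A sensor network reporting to interchangeable base stations has $K=1$, so its battery requirement falls from the $n\log n$ of flooding to $\log^6 n$.
- If $B\le K\le n/4$, no distributed algorithm has a ratio below $\sqrt{K/B}/24$ on all networks (Theorem 4). So for the all-pairs traffic and logarithmic batteries allowed in [1], no distributed implementation of CMAX can keep its guarantee.

Theorem 2 is a lifetime counterpart of Theorem 1 that needs no admission control. Theorem 3 treats link-dependent energies on acknowledged links.

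The main idea is to make rounding errors compound once per level of a hierarchy instead of once per hop. We group the nodes into well-connected separators, called hubs, which form a tree of logarithmic depth. Each hub keeps rounded distances only to its ancestors and to the destinations. Each of these numbers changes $O(\log^2 n)$ times in the whole life of the network. Together they define labels that guide a message to its destination without revisiting a hub.

Section II reviews earlier work, and Section III gives the model. Section IV presents the algorithm and its guarantees. Section V describes the control traffic and the extension to link-dependent energies. Section VI states the lower bound, and Section VII concludes. The proofs are in the appendices.

## II. RELATED WORK

Chang and Tassiulas [7] maximize lifetime when the traffic rates are known. Li, Aslam and Rus [14] study the on-line problem, show that it admits no constant ratio, and propose a zone-based heuristic for large networks. The logarithmic capacity bound of [1] rests on the exponential prices of Awerbuch, Azar and Plotkin [3]. Lin, Shroff and Srikant [15] extend this approach to renewable energy and use thresholds to reduce the routing overhead. Kunz [13] measures by simulation the loss caused by imprecise energy information. We know of no earlier polylogarithmic guarantee for general networks that pays for its control traffic out of polylogarithmic batteries.

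When capacities are on undirected *links*, little information is needed. Räcke [18] obtains polylogarithmic congestion with oblivious routing, which uses no state at all. Räcke and Rosén [19] obtain polylogarithmic admission control from the loads along a single path. Batteries are capacities on *nodes*, and here oblivious routing loses a factor $\Omega(\sqrt n)$ in congestion even with one sink [5], [12]. Theorem 2 shows that feedback paid for by small batteries removes this barrier. Awerbuch, Hajiaghayi, Kleinberg and Leighton [4] prove a polynomial lower bound for oblivious throughput maximization. Our lower bound is in the same spirit, but it allows any communication that the batteries can pay for.

Several of our tools are known.

- The hubs form a vertex expander hierarchy like that of Long, Pettie and Saranurak [17], whose separator argument builds on [20].
- Flows are obtained from vertex cuts through line embeddings [6], [16], [10], and packets use random intermediate nodes as in [21].
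- Storing distances to ancestors in an elimination order is the idea behind customizable contraction hierarchies [8]. Counting the changes of monotone estimates goes back to [9].
- The two price arguments follow [3], [1] and [2].

The closest structural work is by Haeupler, Long, Saranurak and Wang [11]. They use a hierarchy to reduce node-capacitated flows to $2^{O(1/\epsilon)}$ steps, with congestion loss $n^{O(\epsilon)}$. No choice of $\epsilon$ makes both bounds polylogarithmic, so rounding once per step would not give our result. Our labels need no bound on the number of steps. The new parts of this paper are these labels, the protocol that maintains and follows them within the batteries, and the lower bound.

## III. THE DISTRIBUTED ENERGY-CONSTRAINED ROUTING PROBLEM

### A. System Model

The network is a connected undirected graph $G=(N,A)$ with $n\ge2$ nodes. Node $v$ has initial energy $E_v$ and spends $e_v$ per transmission, so it can transmit $c_v=\lfloor E_v/e_v\rfloor$ times. Write $B=\min_v c_v$ and $c(S)=\sum_{v\in S}c_v$. As in [1], a transmission is heard by all neighbors and listening is free.

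A transmission carries at most one message and $O(\log n)$ other bits. It costs the same whether or not it carries a message.

There are $K\le n$ destinations. A destination $d$ is a nonempty set of nodes, any of which may receive a message for $d$. Its *gateways* $\Gamma_d$ are the nodes that have a neighbor in $d$. Message $k$ has a source $s_k$ and a destination $d_k\not\ni s_k$. A *route* for it is a simple path from $s_k$ to a gateway of $d_k$, and each node of the route transmits once.

The graph, the numbers $c_v$ and the destinations are known in advance, so tables may be precomputed. Only the source learns of an arrival. Anything else that a node learns about the traffic must come from the transmissions of its neighbors.

Time is slotted, with at most one arrival per slot, and a message is lost unless it is delivered in its slot. A slot is long enough to forward the message and then complete the control traffic. The message sequence is arbitrary, but it is fixed independently of the algorithm's random choices. Logarithms are to base 2.

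### B. Routing Objectives

Let $\mathrm{ALG}(k)$ be the number of the first $k$ messages that the algorithm delivers. Let $\mathrm{OPT}(k)$ be the largest number of them that can be given routes, with each node $v$ on at most $c_v$ routes. This benchmark knows the sequence in advance and sends no control packets. The *capacity* objective is to keep $\mathrm{OPT}(k)/\mathrm{ALG}(k)$ small. The *lifetime* objective is to deliver every message for as long as possible.

## IV. A DISTRIBUTED COMPETITIVE ALGORITHM

### A. Hubs

Lemma 5 in Appendix I gives a number $\alpha=O(\log n)$, $\alpha\ge1$, such that every connected set $C\subseteq N$ contains a nonempty set $X$ with the following two properties.

- **(H1)** Every component of $G[C\setminus X]$ has at most $|C|/2$ nodes.
- **(H2)** For all $y,z\in X$ there is a random simple path from $y$ to $z$ in $G[C]$, containing $v$ with probability $p_{yz}(v)$, such that
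$$\sum_{y,z\in X}\frac{c_yc_z}{c(X)}\,p_{yz}(v)\le\alpha c_v\qquad\text{for all }v\in C.$$

We call $X$ a *hub* and $C_X=C$ its *territory*. Start with $C=N$ and recurse on the components of $G[C\setminus X]$. The hubs partition $N$ and form a rooted tree with at most $L=\lfloor\log n\rfloor+1$ levels.

Let $H(v)$ be the hub of $v$. Write $X\prec Y$ if $Y$ is a proper ancestor of $X$. Adjacent nodes stay in the same territory until one of them is placed in a hub, so their hubs are equal or comparable. We also set $X\prec d$ for every hub $X$ and destination $d$. The *targets* of $X$ are the hubs and destinations $\tau\succ X$. There are at most $K+L$ of them.

A *transfer* from $y$ to $y'$ within a hub $X$ picks $z\in X$ with probability $c_z/c(X)$. It then follows the random paths of (H2) from $y$ to $z$ and from $z$ to $y'$.

Finally, we split each hub into two nearly equal halves, and continue splitting down to single nodes. The resulting sets, including the hub itself, are called *blocks*. A node lies in at most $L+1$ blocks.

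### B. Prices and Labels

Set
$$q=\frac1{12\alpha L(L+1)},\qquad J=\lfloor\log(12n)\rfloor+1,\qquad b_v=\Big\lfloor\frac{qc_v}{J}\Big\rfloor,\qquad \psi=\frac{2J}{q}=O(\log^4n).$$
Our battery assumption will ensure that $B\ge J/q$. Then $b_v\ge1$ and $c_v\le\psi b_v$.

Node $v$ keeps a counter $a_v$, initially zero. Let $j_v=\lfloor a_v/b_v\rfloor$. Its price $x_v$ and the admission threshold $\sigma$ depend on the objective.

- In *capacity mode*, $x_v=2^{j_v}$ and $\sigma=12n$.
- In *lifetime mode*, $x_v=2^{j_v}/b_v$ and $\sigma=\infty$.

We define an estimate $w(X,\tau)$ for each hub $X$ and each of its targets $\tau$, working up from the leaves. A *chain* is a sequence $Q=(X_0\prec X_1\prec\dots\prec X_r)$ with $r\ge0$. Its weight is $w(Q)=\sum_{i=1}^r w(X_{i-1},X_i)$.

For $y\in X$, the *offer* $o(y,\tau)$ is the smallest of the following numbers, or $\infty$ if there are none:

1. $x_y$, if $\tau$ is a destination and $y\in\Gamma_\tau$;
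2. $x_y+x_u+w(Q)$, where $u$ is a neighbor of $y$ and $Q$ is a chain from $H(u)$ to $\tau$ whose terms other than $\tau$ are all $\prec X$.

The second type includes the one-term chain when $H(u)=\tau$. Let $\langle t\rangle$ denote $t$ rounded up to an integer power of $1+1/L$. For each block $T\subseteq X$, put
$$m(T,\tau)=\min_{y\in T}\langle o(y,\tau)\rangle,\qquad w(X,\tau)=m(X,\tau).$$
These definitions use only the estimates of hubs below $X$, so they are not circular.

The *label* $D(X,d)$ is the least weight of a chain from $X$ to $d$. Labels are computed locally and are never transmitted.

### C. The Algorithm

All ties are broken by a fixed rule.

**Algorithm H-CMAX**

- **Step 1.** The source computes $\gamma_k=x_{s_k}+D(H(s_k),d_k)$. If $\gamma_k>\sigma$, it rejects the message without transmitting. Otherwise it becomes the first *entry node*.
- **Step 2.** The entry node, in hub $X$, finds a lightest chain from $X$ to $d_k$. It writes the second term $\tau$ of this chain in the header and sets $T=X$.
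- **Step 3.** While $|T|>1$, the node holding the message replaces $T$ by its half with the smaller value of $m(\cdot,\tau)$. It transfers the message to a member $z$ of the new $T$, drawn with probability $c_z/c(T)$. When $T=\{y\}$, the node $y$ is the *exit node*.
- **Step 4.** If $o(y,\tau)$ is of type 1, then $y$ delivers the message. Otherwise $y$ sends it to the neighbor $u$ that attains the offer. Node $u$ becomes the next entry node and continues from Step 2.
- **Step 5.** After delivery, every node that served as an entry or an exit adds one to its counter. The resulting changes are disseminated as in Section V-A.

Step 3 is needed because the identity of a hub's best exit can change far more often than its rounded offer. We announce only the offers, and the message finds the exit by itself.

### D. Competitive Bounds

**Theorem 1:** There is an absolute constant $C_0$ with the following property. In the model of Section III, suppose that
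$$B\ge C_0(K+\log n)\log^5n. \tag{1}$$
Then for every message sequence, with probability at least $1-1/n$, H-CMAX in capacity mode stays within every battery, delivers every message it accepts, and satisfies
$$\mathrm{OPT}(k)\le(1+12\psi)\,\mathrm{ALG}(k)=O(\log^4n)\,\mathrm{ALG}(k)\qquad\text{for all }k.$$

**Theorem 2:** In the same model, suppose that $\max_vc_v\le n^aB$ for a constant $a$, and that (1) holds with a sufficiently large $C_0$ depending on $a$. Suppose that the first $k$ messages can be routed off-line, even fractionally, with load at most $c_v/(12\psi)$ at each node $v$. Then with probability at least $1-1/n$, H-CMAX in lifetime mode delivers all $k$ messages within the batteries.

The proofs are in Appendices I and II.

For periodic traffic, Theorem 2 compares lifetimes with equal batteries. If an off-line routing survives $t$ periods, its average is a fractional routing of one period with loads at most $c_v/t$. Under the battery assumptions of Theorem 2, H-CMAX therefore survives $\lfloor t/(12\psi)\rfloor$ periods with high probability, without knowing the traffic.

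## V. IMPLEMENTATION ISSUES

### A. Disseminating Energy Information

The following hold at the start of every slot. Initially they are ensured by precomputation.

- **(I1)** Every node knows the prices of its neighbors.
- **(I2)** Every node in or adjacent to $C_X$ knows all the estimates $w(X,\cdot)$.
- **(I3)** Every member of a block with two halves knows $m(T',\cdot)$ for both halves $T'$.

By (I1) and (I2), a node can compute its own offers and the labels of its hub. By (I3), it can carry out Step 3. It can also compute $m(T,\cdot)$ for every block $T$ that contains it.

Each block has a fixed member as its *leader*. Three rules restore the invariants after Step 5.

1. A node whose price changes broadcasts its new $j_v$.
2. Suppose that $m(T,\tau)$ increases and $T$ is not a whole hub. The leader of $T$ sends the new value to all members of the parent block. It uses a fixed binary tree on those members, rooted at itself, with one transfer per tree edge.
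3. Suppose that $w(X,\tau)$ increases. The leader of $X$ floods the new value through $C_X$, with each node of $C_X$ broadcasting it once.

A receiver keeps the largest value it has heard for each quantity. Every quantity is a nondecreasing function of its inputs, and the dependencies are acyclic. Hence the stored values increase from their old correct values to their new ones, and no value of a quantity is announced twice.

Headers have $O(\log n)$ bits, because a path in (H2) need not be listed. Regard its distribution as a unit flow and cancel all directed cycles, which increases no $p_{yz}(v)$. Given $y$ and $z$, each node then chooses the next hop in proportion to its outgoing flow.

### B. Link-dependent Energies

Suppose now that sending from $i$ to a neighbor $j$ costs $e_{ij}\in[e_{\min},e_{\max}]$, and let $\rho=e_{\max}/e_{\min}$. A transmission by $i$ with energy $e$ reaches every neighbor $j$ with $e_{ij}\le e$.

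Suppose also that each hop of a message, and each control packet addressed to one neighbor, is acknowledged. The acknowledgment costs the receiver $j$ energy $\theta e_{ji}$, where $0<\theta\le1$. Control broadcasts are not acknowledged. The off-line optimum also pays for its acknowledgments.

**Theorem 3:** In this model, let $P=\lfloor\log\rho\rfloor+1$, and suppose that every node $i$ satisfies
$$E_i/e_{\max}\ge 8C_0P\,\big(K+\log(nP)\big)\log^5(nP).$$
Then there is a distributed algorithm that, with probability at least $1-1/n$, stays within the batteries and is $O(\theta^{-1}P\log^4(nP))$-competitive for capacity.

The proof is in Appendix III.

## VI. A LIMIT ON PERFORMANCE

The linear dependence on $K$ in (1) is necessary, up to polylogarithmic factors, for any polylogarithmic ratio.

**Theorem 4:** Let $1\le B\le K\le n/4$ with $B$ and $K$ integers. There is an $n$-node network with $K$ single-node destinations and $c_v=B$ for all $v$ on which every randomized distributed algorithm has
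$$\frac{\mathrm{OPT}}{\mathbb E[\mathrm{ALG}]}\ge\frac1{24}\sqrt{K/B}$$
for some message sequence. This holds even with shared randomness, a global clock, and unlimited control information in each transmission.

The proof is in Appendix IV.

Take $K=\lfloor n/4\rfloor$ and $B=\lceil\log(2n+2)\rceil$ for large $n$. The hypothesis of [1, Theorem 1] then holds, so CMAX with free information is $O(\log n)$-competitive. Yet every algorithm that pays for its information has ratio $\Omega(\sqrt{n/\log n})$. Making control packets cheaper by a constant factor, as in the simulations of [1], changes only the constant.

## VII. CONCLUDING REMARKS

In fixed-power networks with bidirectional links and a known static topology, the battery size needed for a polylogarithmic capacity ratio is the number of destinations, up to polylogarithmic factors. The result is asymptotic. We have not optimized the logarithms, the precomputed tables have polynomial size, and we do not bound delay.

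Three questions remain open here. The first is whether the ratio $O(\log n)$ of CMAX can be attained with such small batteries. The second is the exact ratio when $B$ is much smaller than $K$. The third concerns link-dependent energies without acknowledgments, which is the general energy model of [1]. There, always transmitting at full power gives ratio $O(\rho\log^4 n)$ by Lemma 9 with $\beta=2\rho$, but we do not obtain a logarithmic dependence on $\rho$.

## APPENDIX I: PROOF OF THEOREM 1

We analyze an *ideal run*, in which nodes continue to operate whatever energy they have spent. If no node $v$ transmits more than $c_v$ times in the ideal run, the real run coincides with it. In the ideal run, the accepted messages, entries, exits, counters and prices are determined by the message sequence. Randomness affects only the movement of packets between members of a hub.

We first construct the hubs. We then show that the labels are accurate and can be followed, bound the energy used, and compare with the optimum.

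**Lemma 5:** For some $\alpha=O(\log n)$, every connected set $C\subseteq N$ contains a nonempty set $X$ satisfying (H1) and (H2).

*Proof:* Choose $X$ to minimize $c(X)$ subject to (H1). The set $C$ satisfies (H1) and the empty set does not, so $X$ exists and is nonempty.

Suppose that $C$ is partitioned into $U,S,U'$, with no link between $U$ and $U'$ and with $|U|\le|C|/2$. Then $(X\setminus U)\cup S$ also satisfies (H1), because each remaining component lies in $U$ or in a component of $G[C\setminus X]$. By minimality,
$$c\big(X\cap(U\cup S)\big)\le c(S). \tag{2}$$

By linear programming duality, (H2) holds if for all node lengths $\ell\ge0$ with $\sum_{v\in C}c_v\ell_v=1$,
$$\sum_{y,z\in X}\frac{c_yc_z}{c(X)}\,\mathrm{dist}_\ell(y,z)\le\alpha. \tag{3}$$
Here $\mathrm{dist}_\ell$ is the least total length of the nodes of a path in $G[C]$, including its ends.

Let $\mu$ be the shortest-path pseudometric on $G[C]$ in which link $uv$ has length $(\ell_u+\ell_v)/2$. Then $\mathrm{dist}_\ell(y,z)=\mu(y,z)+(\ell_y+\ell_z)/2$. The second term contributes at most 1 to (3).

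Let $f:C\to\mathbb R$ be 1-Lipschitz for $\mu$, and put $S_t=\{v:|f(v)-t|\le\ell_v/2\}$. Outside $S_t$, no link joins a node with $f<t$ to a node with $f>t$. One of these two sides has at most $|C|/2$ nodes. By (2), one of the sets $X\cap\{f\le t\}$ and $X\cap\{f>t\}$ therefore has weight at most $c(S_t)$. Hence
$$\sum_{y,z\in X}\frac{c_yc_z}{c(X)}|f(y)-f(z)|
=\frac{2}{c(X)}\int c(X\cap\{f\le t\})\,c(X\cap\{f>t\})\,dt
\le2\int c(S_t)\,dt=2. \tag{4}$$

We use Bourgain's theorem [6], [16] in the following form. There is an absolute constant $a_0$ such that every pseudometric $\mu$ on at most $n$ points admits a random 1-Lipschitz real function $f$ with $\mathbb E|f(y)-f(z)|\ge\mu(y,z)/(a_0\log n)$ for all $y,z$. Taking expectations in (4) gives (3) with $\alpha=1+2a_0\log n$. ∎

An exact minimizer is not needed if we double $\alpha$. Start with $X=C$. Whenever the linear program has value above $2\alpha$, a random $f$ for its optimal dual lengths violates (4) with probability $\Omega(1/\log n)$. Some $S_t$ then violates (2) and yields a lighter $X$. So the hubs can be found in expected time polynomial in $n$ and $c(N)$.

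For the next lemma, define the *hub graph*. Its vertices are the hubs and the destinations. Each link $uv$ between different hubs gives an edge of length $x_u+x_v$ between those hubs. Each gateway $y\in\Gamma_d$ gives an edge of length $x_y$ between $H(y)$ and $d$.

Let $\delta(X,\tau)$ be the length of a shortest path from $X$ to $\tau$ in this graph whose interior vertices are all $\prec X$. Let $h(X)\le L$ be the height of $X$ in the tree, with leaves at height 1.

**Lemma 6:** For every hub $X$ and target $\tau$,
$$\delta(X,\tau)\le w(X,\tau)\le(1+1/L)^{h(X)}\,\delta(X,\tau). \tag{5}$$
Moreover, for every route $W$ for message $k$, at the prices in force when it arrives,
$$\gamma_k\le6\sum_{v\in W}x_v. \tag{6}$$

*Proof:* We first decompose paths into chains. Consider a simple path in the hub graph from a hub $X_0$ to $\tau$, in which every vertex before $\tau$ is a hub $\prec\tau$. Given $X_i\ne\tau$, let $X_{i+1}$ be the first later vertex that is not $\prec X_i$.

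The vertex $Z$ just before $X_{i+1}$ satisfies $Z\preceq X_i$. Adjacent vertices are comparable, and $X_{i+1}\prec Z$ would imply $X_{i+1}\prec X_i$. So $X_{i+1}\succ Z$, and $X_{i+1}$ is comparable with $X_i$. Since the path is simple, $X_{i+1}\succ X_i$. Thus $X_0,X_1,\dots$ is a chain ending at $\tau$, and
$$\sum_i\delta(X_i,X_{i+1})\le\text{length of the path}. \tag{7}$$

We prove (5) by induction on height. By the induction hypothesis, every finite offer of a member of $X$ is at least the length of some walk from $X$ to $\tau$ with interior below $X$. This gives the lower bound.

For the upper bound, assume that $\delta(X,\tau)$ is finite and take a path attaining it. If the path has one edge, its length is a candidate for an offer. Otherwise its first edge comes from a link $yu$ with $y\in X$ and $H(u)\prec X$. Apply (7) to the rest of the path. The resulting chain is allowed in $o(y,\tau)$, and its terms before $\tau$ have height less than $h(X)$. In either case some $y\in X$ has
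$$o(y,\tau)\le(1+1/L)^{h(X)-1}\delta(X,\tau).$$
Rounding costs one more factor of $1+1/L$.

Finally, $W$ induces a walk in the hub graph from $H(s_k)$ to $d_k$, through hubs only, of length at most $2\sum_{v\in W}x_v-x_{s_k}$. Extract a simple path and apply (7) and (5). Since $(1+1/L)^L<3$, the label $D(H(s_k),d_k)$ is at most three times this length. This proves (6). ∎

Approximate distances do not in general support hop-by-hop forwarding. Ours do, because estimates are rounded up and the labels are left unrounded.

**Lemma 7:** In the ideal run, an accepted message $k$ is delivered and is handled by each hub at most once. The prices of its entry and exit nodes sum to at most $\gamma_k$.

*Proof:* Write $d=d_k$. Consider a hub $X$ and the target $\tau$ chosen in Step 2. Step 3 finds an exit $y$ with $o(y,\tau)\le\langle o(y,\tau)\rangle=w(X,\tau)$.

If the offer has type 1, then $\tau=d$, the message is delivered, and $x_y\le D(X,d)$.

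Otherwise $x_y+x_u+w(Q)\le w(X,\tau)$ for the next entry $u$ and a chain $Q$ from $H(u)$ to $\tau$. Append to $Q$ the part after $\tau$ of the chain chosen in Step 2. This gives a chain from $H(u)$ to $d$, so
$$x_y+x_u+D(H(u),d)\le D(X,d).$$
Prices are positive, so the label strictly decreases and no hub is repeated. Summing these inequalities and adding $x_{s_k}$ gives the bound. ∎

Define the *work* of $v$ as the number of its appearances on the two legs of all transfers, plus its broadcasts, plus its transmissions in Step 4. The work of $v$ is at least the number of its transmissions.

**Lemma 8:** Consider an initial part of an ideal run in which $a_v\le qc_v$ for all $v$. Suppose that all prices stay in an interval $[x_{\min},x_{\max}]$ with $x_{\max}/x_{\min}\le n^{O(1)}$. If (1) holds with $C_0$ sufficiently large in terms of this exponent, then with probability at least $1-1/n$ every node $v$ has work at most $c_v$.

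*Proof:* *Number of announcements.* Whether an offer is finite does not depend on the prices. By (5), a finite estimate is at most $6nx_{\max}$. A chain has at most $L$ steps, so a finite rounded offer lies in $[x_{\min},16nLx_{\max}]$. This interval contains $R=O(\log^2n)$ powers of $1+1/L$, and every announced value is one of them.

Put $M=L(K+L)R$. By (1), we may assume that
$$B\ge48\alpha LM.$$
For an upper bound, we count all $R$ possible announcements of every quantity, each with its own independent random paths. This removes any dependence on the order of the updates.

*Control transfers.* A node lies in at most $L$ blocks that have halves. Each half has at most $(K+L)R$ announcements. For each announcement, the node starts at most two transfers and ends at most one. So it starts at most $4M$ control transfers and ends at most $4M$.

*Message transfers.* Step 3 selects a block $T$ only if the exit lies in $T$. By Lemma 7, this happens at most $\sum_{y\in T}a_y\le qc(T)$ times. A member $z$ of $T$ is therefore drawn for $T$ at most $qc_z$ times in expectation. Node $z$ lies in at most $L$ blocks other than its hub, and it is an entry at most $qc_z$ times. So it starts at most $(L+1)qc_z$ message transfers in expectation, and ends at most as many.

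*Expected work.* In total, each node $z$ starts, and ends, at most $\kappa c_z$ transfers in expectation, where
$$\kappa=(L+1)q+\frac{4M}{B}\le\frac1{6\alpha L}.$$
A transfer from $y$ to $y'$ in $X$ contributes
$$\sum_{z\in X}\frac{c_z}{c(X)}\big(p_{yz}(v)+p_{zy'}(v)\big)$$
to the expected work of $v$. By (H2), all transfers in $X$ together contribute at most $2\kappa\alpha c_v$.

Node $v$ lies in at most $L$ territories. It also makes at most $qc_v$ transmissions in Step 4, at most $qc_v$ price broadcasts, and at most $M$ broadcasts in floods. These three counts sum to at most $\kappa c_v$. Its expected work is therefore at most
$$(2\alpha L+1)\kappa c_v\le c_v/2.$$

*Concentration.* Our upper bound on the work of $v$ is a sum of independent terms. There is one for each passage of a message through a hub, one for each control transfer, and one for each broadcast. A passage uses at most $L$ transfers, so every term lies in $[0,2L+1]$. The Chernoff bound gives
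$$\Pr[\text{work of }v>c_v]\le\exp\Big(-\frac{c_v}{6(2L+1)}\Big)\le n^{-2},$$
since $c_v\ge48L^3$. A union bound over the nodes completes the proof. ∎

**Lemma 9:** In an ideal run in capacity mode, $a_v\le qc_v$ and $1\le x_v\le24n$ at all times. If some of the first $k$ messages have routes that use each node $v$ at most $\beta c_v$ times, then their number is at most $(1+12\beta\psi)\mathrm{ALG}(k)$.

*Proof:* By Lemma 7, the counter $a_v$ increases only when $x_v\le12n$, and then $j_v\le J-1$. Hence $a_v\le Jb_v\le qc_v$ and $x_v\le2^J\le24n$.

Let $x_v$ now denote the price after message $k$. Node $v$ has served $b_v$ messages at each of the prices $1,2,\dots,x_v/2$. By Lemma 7,
$$\sum_vb_v(x_v-1)\le12n\,\mathrm{ALG}(k).$$

Suppose that H-CMAX rejected $r$ of the given messages, and let $W$ be the route of one of them. Prices never decrease, so (6) gives $\sum_{v\in W}x_v>2n$. Since $W$ has at most $n$ nodes, $\sum_{v\in W}(x_v-1)>n$. Summing over the $r$ routes,
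$$rn\le\sum_v\beta c_v(x_v-1)\le\beta\psi\sum_vb_v(x_v-1)\le12n\beta\psi\,\mathrm{ALG}(k).$$
The remaining given messages number at most $\mathrm{ALG}(k)$. ∎

Lemma 9 verifies the hypotheses of Lemma 8 for the whole run. So the real and ideal runs coincide with probability at least $1-1/n$. Theorem 1 now follows from Lemma 7 and from Lemma 9 with $\beta=1$.

## APPENDIX II: PROOF OF THEOREM 2

Consider the ideal run on the first $k$ messages, and let $\Phi=\sum_v2^{j_v}$ at its end. Node $v$ has served $b_v$ messages at each price $2^j/b_v$ with $0\le j<j_v$. By Lemma 7,
$$\Phi-n\le\sum_{i\le k}\gamma_i.$$

The off-line load of $v$ is at most $c_v/(12\psi)\le b_v/12$. Average (6) over the off-line routes of each message, and bound each price by its final value. This gives
$$\sum_{i\le k}\gamma_i\le6\sum_v\frac{b_v}{12}\cdot\frac{2^{j_v}}{b_v}=\frac\Phi2.$$

Hence $\Phi\le2n$. It follows that $j_v\le J-1$ and $a_v<Jb_v\le qc_v$. All prices lie between $1/\max_vb_v$ and $2n/\min_vb_v$, and the ratio of these bounds is at most $4n^{a+1}$. Lemmas 7 and 8 complete the proof. ∎

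## APPENDIX III: PROOF OF THEOREM 3

Replace each node $i$ by $P$ pairwise adjacent *ports* $(i,1),\dots,(i,P)$. At node $i$, assign link $ij$ to the port $p$ with $2^{p-1}e_{\min}\le e_{ij}<2^pe_{\min}$. Each link joins the two ports to which it is assigned. Give the ports capacities
$$c_{(i,p)}=\Big\lfloor\frac{E_i}{P\,2^{p+1}e_{\min}}\Big\rfloor.$$
Since $2^{p+1}e_{\min}\le4e_{\max}$, this graph on $nP$ nodes satisfies (1).

A message from $s$ starts at port $(s,1)$. Let $\Gamma_d$ consist of all ports of the nodes of $d$, so that the final delivery needs no transmission. This is allowed because Appendix I uses only that $\Gamma_d$ is nonempty. Run H-CMAX on the port graph, with each node simulating its own ports.

Each addressed packet received by a port can be matched to a distinct unit of its work. A reception within a transfer is matched to that appearance of the port. A reception as an entry is matched to the start of the next transfer, or to Step 4 if there is no transfer. So one unit of work at $(i,p)$ involves at most one transmission and one acknowledgment, and costs at most $2^{p+1}e_{\min}$. By Lemmas 8 and 9, with probability at least $1-1/n$ every node $i$ spends at most $E_i$.

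An off-line path becomes a route in the port graph by using the port $(s,1)$ and the ports of its links. Whenever this route contains $(i,p)$, node $i$ spends at least $\theta2^{p-1}e_{\min}$ on the message. The number of such routes is therefore at most
$$\frac{E_i}{\theta2^{p-1}e_{\min}}\le\frac{8P}{\theta}\,c_{(i,p)}.$$
Lemma 9 with $\beta=8P/\theta$ gives the stated ratio. ∎

## APPENDIX IV: PROOF OF THEOREM 4

The network has nodes $s_i,u_i,v_i,t_i$ for $1\le i\le K$. Its links are $s_iu_i$, $u_iv_j$ and $v_jt_j$ for all $i,j$. Any remaining nodes are leaves attached to $v_1$. The destinations are the single nodes $t_j$.

Let $g=\lceil\sqrt{K/B}\rceil$ and $p=1/(4g)$. We draw a random sequence of $gB$ independent rounds. Each round begins by choosing a popular destination uniformly at random. Then $s_1,\dots,s_K$ each generate one message, in this order.

Independently with probability $p$, a message is *rare* and receives a fresh uniform destination. Otherwise it is *common* and goes to the popular destination. A source sees the destination of its message, but not its type.

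*The optimum.* Select a rare message if fewer than $B$ other rare messages share its source and fewer than $B$ share its destination. The selected messages can all be delivered on the routes $s_i,u_i,v_j$.

For a given rare message, each of the two counts has expectation at most $gBp=B/4$. By Markov's inequality, the message is selected with probability at least $1/2$. There are $KB/4$ rare messages in expectation, so
$$\mathbb E[\mathrm{OPT}]\ge KB/8. \tag{8}$$

*Common messages.* At most $gB$ destinations are ever popular. Each $t_j$ can receive only $B$ messages, since $v_j$ is its only neighbor. So any algorithm delivers at most $gB^2$ common messages.

*Rare messages.* Fix a source $s_i$ and a round. Condition on the algorithm's random bits and on all earlier rounds. Define three events.

- $F$: at least one of $s_i$ and $u_i$ transmits in this round.
- $F_1$: $s_i$ would transmit in this round if $u_i$ stayed silent.
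- $F_2$: $u_i$ would transmit in this round if $s_i$ stayed silent.

Then $F=F_1\cup F_2$. Indeed, the first of the two nodes to transmit does so while the other has been silent. If neither transmits, the actual run agrees with both hypothetical runs.

The only neighbor of $s_i$ is $u_i$. So $F_1$ depends only on the destination of the message of $s_i$, and $F_2$ depends only on the destinations of the other messages.

The destination of the message of $s_i$ is uniform whichever type it has, so its type is independent of $F_1$. Its type is also independent of the other destinations, and hence of $F_2$. Therefore
$$\Pr[F\text{ occurs and the message is rare}]\le p\Pr[F_1]+p\Pr[F_2]\le2p\Pr[F].$$

The message can be delivered only if $F$ occurs. The batteries of $s_i$ and $u_i$ allow $F$ in at most $2B$ rounds. Taking expectations and summing over the rounds, $s_i$ delivers at most $4pB=B/g$ rare messages in expectation.

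Since $\sqrt{K/B}\le g\le2\sqrt{K/B}$, we obtain
$$\mathbb E[\mathrm{ALG}]\le gB^2+KB/g\le3B\sqrt{KB}.$$
Comparing this with (8), some fixed sequence has ratio at least $\sqrt{K/B}/24$. ∎
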